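# Decentralized Personalized Mean Estimation at Oracle Speed on Every Graph with Constant-Size Messages

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a network each observe a stream of samples and want to estimate their own mean. They can gain from peers with the same mean, but do not know who these peers are. The scalable algorithms of Galante, Neglia, and Leonardi have convergence times that either require tree-shaped neighborhoods or are polynomial in the inverse failure probability $1/\delta$. On a random regular graph with $N$ agents, their proven speedup is $N^{1/2-\phi}$.

We give an algorithm that works on every graph of maximum degree $r$ and assumes only finite variance. Its messages have constant size, and its per-agent complexity is $\mathcal O(r+\log(1/\delta))$. For each agent, its convergence time is within a constant factor of the sum of two terms. The first is the optimal time of an oracle that knows the same-mean links and sends unlimited messages over them. The second is an identification time, which is bounded independently of $N$ and is necessary in the worst case. On random regular graphs the speedup is linear in $N$.

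## 1 Introduction

A device that collects data slowly can learn faster by using the data of other devices. This helps only if their distributions are close to its own, and closeness must be inferred from the same scarce data. Online personalized mean estimation (Asadi et al. 2022) isolates this difficulty of personalized federated learning. Each agent receives one sample per time slot, and the agents form unknown classes with a common mean.

Galante, Neglia, and Leonardi (2025) made the problem scalable by restricting communication to a graph of maximum degree $r$. To our knowledge, their algorithms B-ColME and C-ColME still have the best finite-time guarantees in this setting. B-ColME sums samples along paths, so it counts some of them repeatedly unless the neighborhood it uses is a tree. C-ColME tolerates cycles, but its guarantee for accuracy $\varepsilon$ scales as $1/(\delta\varepsilon^4)$. Both analyses wait until a whole connected component has classified its links correctly.

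We remove these restrictions with a new algorithm, V-ColME. Suppose that agent $a$ can reach $n$ agents of its class within $d$ hops inside the class. Let $\sigma^2$ bound the variances, and let $\Delta_a$ be the gap between its mean and the closest different mean. Then, with probability $1-\delta$, agent $a$ is $\varepsilon$-accurate at all times after

$$
\mathcal O\left(\Big(1+\frac{\sigma^2}{\Delta_a^2}\Big)\ln\frac{rn}{\delta}+d+\frac{\sigma^2}{n\varepsilon^2}\ln\frac1\delta\right).
$$

The algorithm is not told $n$, $d$, $\Delta_a$, or the size of the network, so the bound holds for each agent's best choice of $n$ and $d$. We prove lower bounds for all three terms.

The main new ingredient is a pooling procedure based on a random Voronoi partition and a second partition dual to it. If the $d$-hop neighborhood of an agent is large, then with constant probability one of the two partitions has a large cell near that agent. No assumption on expansion, growth, or girth is needed.

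## 2 Related Work

Asadi et al. (2022) introduced the problem and the ColME algorithm, whose per-agent cost is linear in the number of agents. Yakimenka et al. (2025) add differential privacy to C-ColME and compute its asymptotic mean squared error under an oracle decision rule. Stanković (2026a,b) proposes a Laplacian variant of C-ColME, and tests that use estimated variances and kurtoses.

For homogeneous data, Berthier, Bach, and Gaillard (2020) treat the average over a ball as the ideal benchmark for gossip. They note that in general no cheap iteration computes it, and they approach it on graphs of known spectral dimension. Clustering with a minimum cluster size has been studied in the massively parallel model (Epasto et al. 2021), and distributed Voronoi clustering in graphs of bounded growth (Chang, Dani, and Hayes 2024).

Several of our tools are borrowed. The sets $W(\cdot)$ and $I(\cdot)$ of Appendix A are versions of the bunches and clusters of Thorup and Zwick (2005). Breadth-first search with shifted starting times is used by Miller, Peng, and Xu (2013). Using a nearest-neighbor relation in both directions was suggested to us by the proposal technique of Kuhn, Maus, and Weidner (2018). Our pipelining adapts Lenzen and Peleg (2013) and Pontecorvi and Ramachandran (2018). The median of means goes back to Nemirovsky and Yudin (1983), and our moment-matching argument follows the method of Cai and Low (2011).

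The closest work is that of Galante, Neglia, and Leonardi (2025), whose results we recall next.

## 3 Model and Background

The agents $\mathcal A=\{1,\dots,N\}$ are the vertices of an undirected graph $\mathcal G$ with degrees at most $r$, where $r\ge2$. In slot $t$, agent $a$ draws a sample from a distribution with mean $\mu_a$ and sends a message to each neighbor. It then receives its neighbors' messages and outputs an estimate $\hat\mu_a^t$. All samples are independent. As in the earlier work, a real number counts as one unit of memory or communication. Table 1 collects the notation.

| Symbol | Description |
|---|---|
| $\mathcal C_a$ | Class of $a$: the agents $b$ with $\mu_b=\mu_a$ |
| $\Delta_a$ | $\min_{b\notin\mathcal C_a}\lvert\mu_a-\mu_b\rvert$, or $\infty$ if there is one class |
| $\mathcal G^\circ$ | $\mathcal G$ without the links between different classes |
| $\mathcal{CC}_a$ | Connected component of $a$ in $\mathcal G^\circ$ |
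| $\mathcal{CC}_a^d$ | Agents within distance $d$ of $a$ in $\mathcal G^\circ$ |

*Table 1: Notation.*

**Assumption 1.** Every distribution has variance at most $\sigma^2$. The agents know $\sigma$, $r$, the accuracy $\varepsilon>0$, and the failure probability $\delta\in(0,1/2]$.

We call $\tau_a$ a *convergence time* for agent $a$ if

$$
\mathbb P\left(\forall t>\tau_a,\ |\hat\mu_a^t-\mu_a|<\varepsilon\right)\ge1-\delta .
$$

**Earlier guarantees.** Suppose that the data are sub-Gaussian and that $\mathcal{CC}_a^d$ is a tree. Theorem 4 and Table 2 of Galante, Neglia, and Leonardi (2025) give B-ColME a convergence time of order

$$
\frac{\sigma^2}{\Delta_a^2}\ln\frac{\sigma r|\mathcal{CC}_a|}{\Delta_a\delta}+d+\frac{\sigma^2}{|\mathcal{CC}_a^d|\,\varepsilon^2}\ln\frac{\sigma^2}{\delta\varepsilon^2}.
$$

Their Theorems 3 and 4 also cover bounded fourth moments, at the slower rates listed in Section 5.

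**Their limitations.** The depth $d$ is fixed in advance for all agents, and each message contains $2d$ numbers. On a square grid with one class, the tree condition forces $d\le1$. On a random regular graph, it limits the collaborating group to about $\sqrt N$ agents. Finally, the first term grows with the whole component, even when a few collaborators would be enough.

## 4 A Scalable Algorithm over Any Graph $\mathcal G$

We first show how to average the values of many distinct agents on a given graph (Section 4.1). We then combine this with link testing (Section 4.2), prove lower bounds (Section 4.3), and specialize to random regular graphs (Section 4.4).

### 4.1 Pooling with Voronoi Cells and Their Duals

Let $H$ be a subgraph of $\mathcal G$ on the vertex set $\mathcal A$, with hop distance $\operatorname{dist}$. Each agent $v$ holds a number $y_v$. For a target size $k\ge1$ and a radius $d\ge0$, both integers, put

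$$
q=\frac1{16k},\qquad \Lambda=2d+1,\qquad u_v=\frac1{v+1}.
$$

The marks $u_v\in(0,1)$ are distinct and serve to break ties.

Given *offsets* $o:\mathcal A\to[0,\infty]$, define

$$
f(v)=\min_{b\in\mathcal A}\{o(b)+\operatorname{dist}(b,v)\}. \tag{1}
$$

Agent $v$ is *covered* if $f(v)<\Lambda$. A covered agent is a *root* if $o(v)=f(v)$. Any other covered agent has a neighbor $w$ with $f(w)=f(v)-1$, namely the next agent on a shortest path to a minimizer in (1). Its *parent* is the smallest such neighbor. This defines a forest on the covered agents, and the root of the tree containing $v$ attains the minimum in (1).

> **Algorithm 1: $\mathrm{Pool}(H,k,d)$**
>
> 1. Each agent becomes a *seed* with probability $q$ and a *hub* with probability $q$. All these coins are independent.
> 2. *Cells.* Build the forest $F_1$ with offset $u_s$ at each seed $s$ and $\infty$ elsewhere. Let $f_1$ be its function (1), and set $\rho(v)=\min\{f_1(v),\Lambda\}$. From the leaves upward, each covered agent $v$ reports a pair (size, sum). If a child has reported size at least $k$, then $v$ copies the report of the smallest such child. Otherwise $v$ reports $(1,y_v)$ plus its children's reports. The root's report is then sent to its whole tree.
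> 3. *Dual cells.* Build the forest $F_2$ with offset $\Lambda-\rho(c)$ at each hub $c$ and $\infty$ elsewhere. Let $f_2$ be its function. Each root collects the sum of $(1,y_v)$ over the agents $v$ in its tree with $f_2(v)+u_v<\Lambda$.
> 4. *Delivery.* Each hub selects a pair of size at least $k$ that it obtained in step 2 or 3, if it has one, preferring step 2. Build the forest $F_3$ with offset $u_c$ at each hub $c$ and $\infty$ elsewhere. Each hub that selected a pair sends sum/size to its tree.

An agent receives either nothing or the average of $y_v$ over a set $Q$ of at least $k$ distinct agents. In the second case we say that the call *returns $Q$* to it. This outcome depends on $H$ and the coins, but not on the values $y_v$.

**Lemma 1.** [Proof in Appendix A] *If at least $32k$ agents lie within distance $d$ of $a$ in $H$, then $\mathrm{Pool}(H,k,d)$ returns a set to $a$ with probability at least $1/8$.*

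Step 3 is there because, on an irregular graph, the cells near $a$ may all be small. Small cells mean that the agents near a hub $c$ are among the nearest neighbors of few other agents. Few hubs then compete with $c$ for them, and the dual cell of $c$ is large.

The next lemma shows that only a few links matter to any one agent.

**Lemma 2.** [Proof in Appendix B] *Let $d\le32k$. There is a set $X\subseteq\mathcal{CC}_a$, determined by $\mathcal G^\circ$, $a$, and the coins, such that $\mathbb E|X|\le(20rk)^3$ and the following holds. If every agent of $X$ has the same neighbors in $H$ as in $\mathcal G^\circ$, then any set that $\mathrm{Pool}(H,k,d)$ returns to $a$ is contained in $\mathcal{CC}_a$.*

Parallel calls can share the links at an additive cost in time.

**Lemma 3.** [Proof in Appendix C] *Any $L$ calls of $\mathrm{Pool}(H,k,d)$, each with its own coins and values, can be run together in $7(\Lambda+L)$ slots. Messages contain $\mathcal O(1)$ numbers. Each agent uses $\mathcal O(r+L)$ memory and $\mathcal O(r+L)$ operations per slot.*

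### 4.2 Voronoi-based Algorithm: V-ColME

V-ColME runs in epochs of geometrically increasing length. It keeps $L=\lceil\ln(20/\delta)\rceil$ parallel estimates, which we call *lanes*. Let $J$ be the smallest nonnegative integer with $2^J\ge64\sigma^2/\varepsilon^2$, and let $T_j=L2^j$. For $0\le j<J$, set

$$
k_j=2^{J-j},\qquad d_j=\min\{T_j,32k_j\},\qquad
B_j=\Big\lceil\ln\frac{2^{19}Lr^4k_j^8}{\delta}\Big\rceil,\qquad m_j=\Big\lfloor\frac{T_j}{B_j}\Big\rfloor .
$$

> **Algorithm 2: V-ColME, epoch $j=0,1,2,\dots$, at agent $v$**
>
> 1. For each lane $\ell=1,\dots,L$, let $y_{v,\ell}$ be the average of $2^j$ fresh samples. Set $z_{v,\ell}\leftarrow y_{v,\ell}$.
> 2. If $j<J$ and $B_j\le T_j$:
>    - *Test.* Draw $B_j$ fresh blocks of $m_j$ samples, exchanging each block mean with all neighbors in $\mathcal G$. A link belongs to $H_j$ if, in more than half of the blocks, its two block means differ by at most $8\sigma/\sqrt{m_j}$.
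>    - *Pool.* For $i=0,1,\dots,\min\{j,J-j\}$, in this order, do the following 32 times. Run $\mathrm{Pool}(H_j,k_{j-i},d_{j-i})$ in every lane $\ell$, with fresh coins and the values $(y_{b,\ell})_{b\in\mathcal A}$. Whenever $v$ receives an average in lane $\ell$, it overwrites $z_{v,\ell}$ with it.
> 3. Output a median of $z_{v,1},\dots,z_{v,L}$ until the next epoch ends.

The output is $0$ until epoch $0$ ends. The call with $i=0$ aims at just enough samples for accuracy $\varepsilon$. The calls with $i>0$ retry the larger targets of earlier epochs. They make the failure probabilities summable over epochs, so uniformity in time costs no logarithmic factor.

**Theorem 4.** [Proof in Appendix D] *Under Assumption 1, V-ColME sends $\mathcal O(1)$ numbers per link and slot, and its per-agent space and time complexity is $\mathcal O(r+\ln(1/\delta))$. There is a universal constant $C$ such that, for every graph $\mathcal G$, every assignment of distributions, and every agent $a$,*

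$$
\mathbb P\left(\forall t>\tau_a^V,\ |\hat\mu_a^t-\mu_a|<\varepsilon\right)\ge1-\delta,
$$

*where*

$$
\tau_a^V=C\min_{d\ge0}\ \min_{1\le n\le|\mathcal{CC}_a^d|}\left[\Big(1+\frac{\sigma^2}{\Delta_a^2}\Big)\ln\frac{rn}{\delta}+d+\frac{\sigma^2}{n\varepsilon^2}\ln\frac1\delta\right]. \tag{2}
$$

*Moreover, $C(1+\sigma^2/\varepsilon^2)\ln(1/\delta)$ is also a convergence time for every agent.*

The three terms of (2) pay for testing links, reaching $n$ collaborators, and collecting samples with them. If $\varepsilon\le\Delta_a\le\sigma$, it suffices up to constants to consider $n\le\Delta_a^2/\varepsilon^2$. The first term is therefore bounded independently of the size of the network. The last statement of the theorem says that collaboration never loses more than a constant factor against a local median of means.

**Remark 1 (unknown accuracy).** Run $M$ copies with accuracies $\varepsilon_m=\sigma2^{-m}$, $m=1,\dots,M$, and failure probability $\delta/M$ each. Around the estimate of copy $m$, place an interval of radius $\varepsilon_m$. Output the estimate of the largest $m$ for which the first $m$ intervals share a point. Once copies $1,\dots,m$ are accurate, the selected index is at least $m$, so the error is at most $3\varepsilon_m$. This multiplies the message size and the complexity by $M$.

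### 4.3 Lower Bounds

The last two terms of (2) are optimal on every graph.

**Theorem 5.** [Proof in Appendix E] *Let $\mathcal G$ be any graph, let $\delta<1/4$, and let all agents sample from $\mathcal N(\mu,\sigma^2)$. Consider any algorithm, possibly with unlimited messages and full knowledge of $\mathcal G$. If $\mathbb P(|\hat\mu_a^t-\mu|<\varepsilon)\ge1-\delta$ for every $\mu$, then*

$$
t\ge\frac13\min_{d\ge0}\left[d+\frac{\sigma^2}{|\mathcal{CC}_a^d|\,\varepsilon^2}\ln\frac1{4\delta}\right].
$$

When there are several classes, apply the theorem to the graph induced by $\mathcal{CC}_a$. It then bounds every *oracle* algorithm, meaning one that is told the classes and communicates over $\mathcal G^\circ$. V-ColME matches the best oracle algorithm up to a constant factor and the first term of (2).

That first term cannot be reduced in general, even by a central server.

**Theorem 6.** [Proof in Appendix E] *There are universal constants $c,R_0>0$ with the following property. Let $r\ge3$, $\delta\le1/64$, $R=\Delta/\varepsilon\ge R_0$, and $d=\lceil2\log_2R\rceil+1$. There are a tree with degrees at most $r$ and an agent $a$ such that the following holds. Call an instance admissible if its distributions are Gaussian with variance $\sigma^2$, $\Delta_a\ge\Delta$, and $|\mathcal{CC}_a^d|\ge R^2$. Suppose that an estimator of $\mu_a$ sees the first $t$ samples of all agents, and has error below $\varepsilon$ with probability at least $1-\delta$ on every admissible instance. Then*

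$$
t\ge c\min\left\{\frac{\sigma^2}{\varepsilon^2}\ln\frac1\delta,\ \frac{\sigma^2}{\Delta^2}\ln\frac{rR}{\delta}\right\}.
$$

For $\Delta\le\sigma$, Theorem 4 with $n=R^2$ matches this bound up to a universal constant.

### 4.4 Choice of the Graph

Theorem 4 asks only that same-class neighborhoods grow quickly. We check this for $\mathcal G_0(N,r)$, the uniformly random simple $r$-regular graph.

Fix an agent $a$, and let each other agent belong to $\mathcal C_a$ with probability $p$, independently of the others and of the graph. Consider the branching process whose ancestor has $\mathrm{Bin}(r,p)$ children and whose other members have $\mathrm{Bin}(r-1,p)$ children. Let $q_{\rm ext}$ be its extinction probability. The same quantity appears in Appendix G of Galante, Neglia, and Leonardi (2025), and it tends to $0$ as $r$ grows with $p$ fixed.

**Proposition 7.** [Proof in Appendix F] *Fix $r\ge3$, $p>1/(r-1)$, and $\eta>0$. There is a constant $C_1$ such that, for all large $N$, the following holds with probability at least $1-q_{\rm ext}-\eta$. For every $1\le n\le N/C_1$, some $d\le C_1\ln(2n)$ satisfies $|\mathcal{CC}_a^d|\ge n$.*

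Taking $n=\min\{N/C_1,\Delta^2/\varepsilon^2\}$ in (2) gives the next result.

**Corollary 8.** *Let $2\varepsilon\le\Delta\le\sigma$ and $\Delta_a\ge\Delta$. On the event of Proposition 7,*

$$
\tau_a^V=\mathcal O\left(\frac{\sigma^2}{\Delta^2}\ln\frac{\min\{N,\Delta/\varepsilon\}}{\delta}+\frac{\sigma^2}{N\varepsilon^2}\ln\frac1\delta\right),
$$

*with a constant depending only on $r$, $p$, and $\eta$. In particular, if $\varepsilon^2\le\Delta^2/(N\ln N)$, the speedup over the local time $\sigma^2\varepsilon^{-2}\ln(1/\delta)$ is $\Omega(N)$.*

## 5 Algorithms' Comparison

Table 2 compares the guarantees. The first four rows are from Galante, Neglia, and Leonardi (2025).

| Algorithm | Assumptions | Per-agent complexity | Convergence time |
|---|---|---|---|
| ColME, $r$ queries | sub-Gaussian, any agent can be queried | $N$ | $\frac1{\Delta_a^2}\log\frac N{\Delta_a\delta}+\frac Nr+\frac1{\lvert\mathcal C_a\rvert\varepsilon^2}\log\frac1{\delta\varepsilon^2}$ |
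| C-ColME | fourth moment | $r$ | $\frac{r\lvert\mathcal{CC}_a\rvert}{\Delta_a^4\delta}+\frac1{\lvert\mathcal{CC}_a\rvert\delta\varepsilon^4}$ |
| B-ColME | fourth moment, tree | $rd$ | $\frac{r\lvert\mathcal{CC}_a\rvert}{\Delta_a^4\delta}+d+\frac1{\lvert\mathcal{CC}_a^d\rvert\delta\varepsilon^4}$ |
| B-ColME | sub-Gaussian, tree | $rd$ | $\frac1{\Delta_a^2}\log\frac{r\lvert\mathcal{CC}_a\rvert}{\Delta_a\delta}+d+\frac1{\lvert\mathcal{CC}_a^d\rvert\varepsilon^2}\log\frac1{\delta\varepsilon^2}$ |
| **V-ColME** | variance | $r+\log\frac1\delta$ | $\frac1{\Delta_a^2}\log\frac{rn}\delta+d+\frac1{n\varepsilon^2}\log\frac1\delta$, for all $d$ and $n\le\lvert\mathcal{CC}_a^d\rvert$ |

*Table 2: Orders of magnitude for $\sigma=1$ and $\varepsilon,\Delta_a\le1$. The fourth-moment rows omit logarithmic factors.*

With $n=|\mathcal{CC}_a^d|$, our bound is of no larger order than either bound for B-ColME. With $n=d=|\mathcal{CC}_a|$, the same holds against C-ColME. Our complexity equals that of C-ColME when $\delta$ is fixed, and also when $r=\Theta(\log(1/\delta))$, as in Proposition 6 of the earlier paper. Three cases show the size of the gain.

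**Heavy tails.** By the inequality of arithmetic and geometric means, both fourth-moment bounds are at least $1/(\delta\Delta_a^2\varepsilon^2)$ on every network. An isolated agent using a median of means does at least as well. V-ColME attains the Gaussian rate of the whole collaborating group with two moments.

**Random regular graphs.** Fix $\Delta_a$ and $\delta$, and let $N$ be of order $\varepsilon^{-2}$. The bound for B-ColME is then of order at least $1/\varepsilon$, while Corollary 8 gives $\mathcal O(\log(1/\varepsilon))$.

**Grids.** Fix $\Delta_a$ and $\delta$ again, and let $a$ lie deep inside a single-class region of a square grid. The tree condition leaves B-ColME with a bound of order at least $\varepsilon^{-2}$. Theorem 4 with $n\asymp d^2$ gives $\mathcal O(\varepsilon^{-2/3})$, which is optimal by Theorem 5.

There are also costs. V-ColME uses $\varepsilon$ in its schedule and stops collaborating once local data suffice. It retests links in every epoch instead of removing them permanently. Its bound keeps an additive term $\ln(rn/\delta)$ when $\Delta_a\gg\sigma$, and in that regime the sub-Gaussian bound for B-ColME can be smaller. Our constants are large, and we make no claim about empirical performance.

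## 6 Conclusions

On any graph, constant-size messages and finite variance suffice to match the best oracle algorithm, up to a constant factor and an identification time that is necessary in the worst case. On random regular graphs this raises the proven speedup from $N^{1/2-\phi}$ to order $N$.

Two questions remain open. Our oracle communicates only within a class, and relaying through other classes may help when $\mathcal{CC}_a$ is much smaller than $\mathcal C_a$. It would also be useful to handle all accuracies at once without the overhead of Remark 1.

## Appendix A - Proof of Lemma 1

Let $S$ be the set of seeds. For agents $c$ and $v$, define

$$
W(c)=\{v:\ u_v+\operatorname{dist}(v,c)<\rho(c)\},\qquad I(v)=\{c:\ v\in W(c)\}.
$$

Let $V(c)$ be the vertex set of the tree of $F_1$ containing $c$, with $V(c)=\emptyset$ if $c$ is not covered. These three sets depend on $S$ but not on the hubs. For a hub $c$, let $V^*(c)$ be the set it collects in step 3, with $V^*(c)=\emptyset$ if $c$ is not a root of $F_2$.

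**Deterministic facts.** Call an agent *full* if its subtree in $F_1$ has at least $k$ agents. By induction from the leaves, an agent that is not full reports its whole subtree, and a full agent reports a set of size at least $k$. So a hub $c$ selects a pair exactly when $|V(c)|\ge k$ or $|V^*(c)|\ge k$.

The condition $v\in W(c)$ is equivalent to

$$
\big(\Lambda-\rho(c)\big)+\operatorname{dist}(c,v)+u_v<\Lambda .
$$

Since the root of $v$ in $F_2$ attains the minimum in (1), we obtain two facts for every hub $c$:

- (a) $V^*(c)\subseteq W(c)$.
- (b) If $c$ is the only hub in $I(v)$, then $c$ is the unique minimizer for $f_2(v)$, and $v\in V^*(c)$.

**Conditioning on the hub.** The $d$-hop ball around $a$ contains a hub with probability at least $1-(1-q)^{32k}\ge1-e^{-2}$. In that case the root of $a$ in $F_3$ lies in this ball.

Fix $c$ in the ball and condition on $c$ being that root. This event says that $c$ is a hub and that no $b$ with $u_b+\operatorname{dist}(b,a)<u_c+\operatorname{dist}(c,a)$ is a hub. Under the conditioning, $S$ keeps its law. Each agent other than $c$ is a hub with probability $q$ or $0$, independently of the others and of $S$.

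Let $\pi$ be the conditional probability that $c$ selects a pair. Any seed in the ball is within distance $2d$ of $c$ and so covers $c$. Therefore

$$
\mathbb P(V(c)\ne\emptyset)\ge1-e^{-2}. \tag{3}
$$

**An exchange identity.** If $v\in W(c)$, then $v\notin S$. Adding $v$ to the seeds creates a tree of $F_1$ whose vertex set is exactly $I(v)$, and this tree contains $c$.

The map $(S,v)\mapsto S\cup\{v\}$ is thus a bijection from the pairs with $v\in W(c)$ onto the seed sets that cover $c$. Its inverse removes the root of $c$. Adding one seed multiplies the probability of a seed set by $q/(1-q)$. Using (b) and then this bijection, which is a discrete form of the Mecke formula, we get

$$
\mathbb E|V^*(c)|\ \ge\ \mathbb E\sum_{v\in W(c)}(1-q)^{|I(v)|-1}
=\frac1q\,\mathbb E\left[(1-q)^{|V(c)|}\,\mathbf 1\{V(c)\ne\emptyset\}\right]. \tag{4}
$$

**Conclusion.** When $|V(c)|<k$, we have $(1-q)^{|V(c)|}\ge1-qk=1-\frac1{16}$. Hence (3) and (4) give

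$$
q\,\mathbb E|V^*(c)|\ \ge\ \mathbb P(0<|V(c)|<k)-\tfrac1{16}\ \ge\ 1-e^{-2}-\pi-\tfrac1{16}.
$$

For an upper bound, order the agents by $u_v+\operatorname{dist}(v,c)$. The event $|W(c)|\ge m$ requires that none of the first $m$ agents is a seed. So

$$
\mathbb E|W(c)|^2\le\sum_{m\ge1}(2m-1)(1-q)^m\le\frac2{q^2}.
$$

By (a) and the Cauchy–Schwarz inequality,

$$
q\,\mathbb E|V^*(c)|\le qk+q\sqrt{\mathbb E|W(c)|^2\;\mathbb P(|V^*(c)|\ge k)}\le\tfrac1{16}+\sqrt{2\pi}.
$$

The two bounds give $\pi+\sqrt{2\pi}\ge\frac78-e^{-2}>0.73$, which forces $\pi>0.15$. Averaging over $c$, agent $a$ receives a value with probability at least $0.15\,(1-e^{-2})>1/8$. ∎

## Appendix B - Proof of Lemma 2

We describe a sequential procedure, used only in the analysis. It accesses the graph by reading neighbor lists, and it outputs a superset of the set returned to $a$.

**Searches.** A *seed search* from $b$ visits the agents $v$ with $u_v+\operatorname{dist}(v,b)<\Lambda$, in increasing order of this quantity. It reads the neighbor list of each visited agent and stops after the first seed. This is a breadth-first search with each layer sorted by marks, so the lists already read determine the next agent. The search finds $\rho(b)$, $W(b)$, and the root of $b$ in $F_1$, if there is one. A *hub search* is defined in the same way and finds the root of $b$ in $F_3$.

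The children of $b$ in $F_1$ are determined by the values of $\rho$ within two hops of $b$ and the lists of $b$ and its neighbors. They can therefore be listed with at most $1+r^2\le2r^2$ seed searches. With at most $k$ such listings, we either learn that $b$ is full or find its whole subtree.

**The procedure.**

1. Run a hub search from $a$. If it finds no hub, output $\emptyset$. Otherwise let $c$ be the hub found.
2. Run a seed search from $c$. This gives $W(c)$, which contains $V^*(c)$ by fact (a) of Appendix A. If $c$ is not covered in $F_1$, output $W(c)$.
3. Otherwise start at the root of $c$ in $F_1$. List the children of the current agent and decide which are full. If there is a full child, move to the smallest one and repeat. If there is none, the current subtree has been found in full. Output its union with $W(c)$.

The subtree found in step 3 is the set described by the root's report. So the output contains any set returned to $a$.

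The descent visits at most $\Lambda$ agents and makes at most $1+rk\le2rk$ listings at each. The total number of searches is at most $2+4r^3k\Lambda\le6r^3k\Lambda$.

**The set $X$.** Run the procedure on $\mathcal G^\circ$, and let $X$ be the set of agents whose lists it reads. Both $X$ and the output lie in $\mathcal{CC}_a$. If $H$ has the same lists on $X$, the procedure runs identically on $H$. This proves the containment.

To bound $\mathbb E|X|$, reveal an agent's seed coin when a seed search first visits it, and its hub coin when the hub search visits it. Given the past, each newly revealed coin succeeds with probability $q$. Each search reveals at most one success. So $q$ times the expected number of revealed coins is at most $6r^3k\Lambda$. Since $\Lambda\le65k$,

$$
\mathbb E|X|\le96r^3k^2\Lambda\le(20rk)^3. \qquad ∎
$$

## Appendix C - Proof of Lemma 3

Algorithm 1 builds three forests and makes four passes along them. We show that each of these seven operations can be done for all $L$ calls in $\Lambda+L$ slots.

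**The schedule.** Let $f_\ell$ be the function (1) in call $\ell$, and let $h_\ell(v)=\lfloor f_\ell(v)\rfloor$. Sort the calls that cover $v$ lexicographically by $(h_\ell(v),\ell)$, and let $p_\ell(v)\ge1$ be the position of $\ell$. Define

$$
t_\ell(v)=h_\ell(v)+p_\ell(v)\in\{1,\dots,\Lambda+L-1\}.
$$

For fixed $v$, these times increase strictly with the position. We claim that

$$
t_\ell(w)<t_\ell(v)\quad\text{if call $\ell$ covers $v$, and $w$ is a neighbor with } f_\ell(w)=f_\ell(v)-1. \tag{5}
$$

Suppose that $(h_{\ell'}(w),\ell')\le(h_\ell(w),\ell)$. Then $h_{\ell'}(v)\le h_{\ell'}(w)+1\le h_\ell(v)\le\Lambda-1$. So call $\ell'$ covers $v$, and $(h_{\ell'}(v),\ell')\le(h_\ell(v),\ell)$. It follows that $p_\ell(w)\le p_\ell(v)$, which gives (5).

**Building the forests.** Agent $v$ keeps a tentative value $\tilde f_\ell$ for each call, initially its own offset. On receiving $(\ell,x)$, it replaces $\tilde f_\ell$ by $\min\{\tilde f_\ell,x+1\}$. It also records the smallest sender that attains the current value.

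Suppose that $v$ has announced $p-1$ calls before slot $t$. Among the remaining calls with $\tilde f_\ell<\Lambda$, it picks the one with the smallest $(\lfloor\tilde f_\ell\rfloor,\ell)$. If $\lfloor\tilde f_\ell\rfloor+p=t$, it announces $(\ell,\tilde f_\ell)$ to its neighbors.

We show by induction on $t$ that each $v$ announces $(\ell,f_\ell(v))$ in slot $t_\ell(v)$ and announces nothing else. Assume this for all earlier slots. Then no tentative value is below the true value, and the calls that $v$ has announced are the first $p-1$ in its true order. If no covering call remains, $v$ is silent. Otherwise let $\ell$ be the $p$-th call, so that $t_\ell(v)\ge t$.

- If $t_\ell(v)>t$, every candidate $\ell'$ has $\lfloor\tilde f_{\ell'}\rfloor+p\ge t_\ell(v)>t$. So $v$ is silent.
- If $t_\ell(v)=t$, then either $v$ is a root in call $\ell$, or by (5) it has heard from all its possible parents. So $\tilde f_\ell=f_\ell(v)$, and $v$ knows its parent if it has one. Call $\ell$ is selected and announced.

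**Passes.** In a downward pass, $v$ transmits for call $\ell$ in slot $t_\ell(v)$. In an upward pass, it transmits to its parent in slot $\Lambda+L-t_\ell(v)$. By (5), the required inputs arrive earlier in both cases.

Reports are merged on arrival. For each call it is enough to store a running sum, the smallest full child seen so far, and that child's report. Each agent thus stores $\mathcal O(1)$ numbers per call and per neighbor. In each slot it processes at most $r$ messages and scans $L$ calls. ∎

## Appendix D - Proof for V-ColME - Theorem 4

We use the following union bound. If $m$ independent events each have probability at most $p$, then

$$
\mathbb P(\text{at least $m/2$ of them occur})\le2^mp^{m/2}=(4p)^{m/2}. \tag{6}
$$

### Complexity and timing

The test needs one counter per neighbor, and a median of $L$ numbers takes $\mathcal O(L)$ operations. Together with Lemma 3, this proves the complexity claims.

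All agents follow the same deterministic schedule. Epoch $j$ lasts at most

$$
2T_j+\sum_{i=0}^j32\cdot7\,(2T_{j-i}+1+L)=\mathcal O(T_j)
$$

slots, so it ends by time $\mathcal O(T_j)$.

Fix $a$, $d$, and $1\le n\le|\mathcal{CC}_a^d|$. Let $\bar B=\lceil\ln(2^{19}Lr^4n^8/\delta)\rceil$, which is $\mathcal O(\ln(rn/\delta))$. Let $j_0$ be the smallest nonnegative integer such that

$$
T_{j_0}\ge\Big(1+\frac{256\sigma^2}{\Delta_a^2}\Big)\bar B,\qquad T_{j_0}\ge d,\qquad 32\cdot2^{J-j_0}\le n. \tag{7}
$$

Since $2^J\le1+128\sigma^2/\varepsilon^2$, the time $T_{j_0}$ is at most a universal constant times the bracket in (2). Also, $T_J=\mathcal O((1+\sigma^2/\varepsilon^2)\ln(1/\delta))$. Both convergence claims therefore follow if, with probability at least $1-\delta$, every epoch $j\ge\min\{j_0,J\}$ gives $a$ an error below $\varepsilon$.

### Epochs $j\ge J$

Each lane holds an average of $2^j$ samples of agent $a$. By Chebyshev's inequality, its error is at least $\varepsilon$ with probability at most $2^{-6-(j-J)}$. The median can have error at least $\varepsilon$ only if at least half of the lanes do. By (6), this has probability at most $e^{-L}2^{-(j-J)}$. These epochs contribute at most $2e^{-L}$ in total.

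### Epochs $j_0\le j<J$

**Step 1: one test.** By (7), we have $k_j\le n$ and so $B_j\le\bar B\le T_j$. Hence step 2 of Algorithm 2 is executed, with $m_j>256\sigma^2/\Delta_a^2$. The threshold $\theta=8\sigma/\sqrt{m_j}$ satisfies $2\theta<\Delta_a$.

Consider a link with an endpoint in $\mathcal{CC}_a$. Its two means are either equal or more than $2\theta$ apart. In each block, the difference of the block means deviates from its expectation by more than $\theta$ with probability at most $2\sigma^2/(m_j\theta^2)=1/32$. The link is misclassified only if this happens in at least half of the blocks. By (6), this has probability at most $8^{-B_j/2}\le e^{-B_j}$.

**Step 2: the tests that matter.** Let $Y_j$ consist of the $\min\{|\mathcal{CC}_a|,32k_j^2\}$ agents closest to $a$ in $\mathcal G^\circ$, with ties broken by label. Let $X_j$ be the union of $Y_j$ and the sets $X$ of Lemma 2 for all calls in the epoch.

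There are at most $32L(J-j+1)\le32Lk_j$ calls, and each has target size at most $k_j^2$. Thus

$$
\mathbb E|X_j|\le32k_j^2+32Lk_j(20rk_j^2)^3\le2^{18}Lr^3k_j^7.
$$

Let $E_j$ be the event that every link with an endpoint in $X_j$ is classified correctly. The set $X_j$ depends only on $\mathcal G^\circ$ and the coins, so it is independent of the tests. By the choice of $B_j$,

$$
\mathbb P(E_j^c)\le r\,\mathbb E|X_j|\,e^{-B_j}\le\frac{\delta}{2k_j}. \tag{8}
$$

Put $h=\lfloor\frac12\min\{j-j_0,J-j\}\rfloor$. On $E_j$, two properties hold:

- (i) Every set returned to $a$ in this epoch is contained in $\mathcal C_a$.
- (ii) For each $0\le i\le2h$, at least $32k_{j-i}$ agents lie within distance $d_{j-i}$ of $a$ in $H_j$.

Property (i) is Lemma 2. For (ii), note that $j-i\ge j_0$, so (7) gives $32k_{j-i}\le|\mathcal{CC}_a^d|$ and $d\le T_{j-i}$. The $32k_{j-i}$ agents closest to $a$ in $\mathcal G^\circ$ are therefore within distance $\min\{d,32k_{j-i}\}\le d_{j-i}$. Since $k_{j-i}\le k_j^2$, these agents and their shortest paths to $a$ lie in $Y_j$. On $E_j$ these paths are present in $H_j$.

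**Step 3: the lanes.** Condition on the graph $H_j$ alone, and suppose that it satisfies (ii). The coins and the values $y_{v,\ell}$ keep their laws. Call lane $\ell$ *bad* if one of the following occurs:

- No call with $i\ge h$ returns a set to $a$.
- Some such call returns a set, the last set returned is contained in $\mathcal C_a$, and $|z_{a,\ell}-\mu_a|\ge\varepsilon$.

Lemma 1 applies to each of the $32(h+1)$ independent calls in the lane with $h\le i\le2h$. So the first case has probability at most $(7/8)^{32(h+1)}\le2^{-6-h}$.

In the second case, the last set returned has at least $k_{j-h}$ members, because the targets increase with $i$. This set is determined by $H_j$ and the coins. Given the coins, $z_{a,\ell}$ is therefore an average of at least $2^jk_{j-h}=2^{J+h}$ independent samples with mean $\mu_a$. By Chebyshev's inequality, the second case also has probability at most $2^{-6-h}$.

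Given $H_j$, different lanes use independent coins and samples. By (6), at least half of the lanes are bad with probability at most

$$
\big(2^{-3-h}\big)^{L/2}\le e^{-L}2^{-h}.
$$

If $E_j$ holds and fewer than half of the lanes are bad, then by (i) more than half of the lanes have error below $\varepsilon$, and so does their median. Since $E_j$ implies (ii), this bound and (8) give

$$
\mathbb P(\text{epoch $j$ has error at least }\varepsilon)\le\frac{\delta}{2k_j}+e^{-L}\,2^{-\lfloor\frac12\min\{j-j_0,\,J-j\}\rfloor}. \tag{9}
$$

### Summing over epochs

The first terms in (9) sum to at most $\delta/2$. The second terms sum to at most $2e^{-L}\sum_{i\ge0}2^{-\lfloor i/2\rfloor}=8e^{-L}$. Including the epochs $j\ge J$, the total failure probability is at most $\delta/2+10e^{-L}\le\delta$. ∎

## Appendix E - Proofs of the Lower Bounds - Theorems 5 and 6

We use the Bretagnolle–Huber inequality (Tsybakov 2009, Lemma 2.6). For probability measures $P,P'$ and any event $A$,

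$$
P(A)+P'(A^c)\ge\int\min(dP,dP')\ge\tfrac12e^{-\mathrm{KL}(P,P')}. \tag{10}
$$

### Proof of Theorem 5

The estimate $\hat\mu_a^t$ depends on the data only through the first $t$ samples of the agents in $\mathcal{CC}_a^t$. The laws of these samples under $\mu=\varepsilon$ and $\mu=-\varepsilon$ have divergence $2t|\mathcal{CC}_a^t|\varepsilon^2/\sigma^2$. The sign of $\hat\mu_a^t$ distinguishes the two cases, with error probability at most $\delta$ in each. By (10),

$$
\frac{\sigma^2}{|\mathcal{CC}_a^t|\,\varepsilon^2}\ln\frac1{4\delta}\le2t.
$$

So the bracket in the theorem is at most $3t$ at $d=t$. ∎

### Proof of Theorem 6

We obtain the factors $\ln(1/\delta)$, $\ln R$, and $\ln r$ separately. Let $\mathcal T$ be the complete binary tree of depth $d$ with root $a$. It has between $4R^2-1$ and $8R^2$ agents. Put $\lambda=9t\Delta^2/\sigma^2$, and take $R_0$ large enough throughout.

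**The factor $\ln(1/\delta)$.** On $\mathcal T$, give mean $0$ to one subtree of the root and mean $\Delta$ to the other. Both $\mu_a=0$ and $\mu_a=\Delta$ give admissible instances. Only the samples of $a$ distinguish them, so (10) yields

$$
t\ge\frac{2\sigma^2}{\Delta^2}\ln\frac1{4\delta}. \tag{11}
$$

**A reduction.** Consider two hypotheses. Under hypothesis $\pm$, we have $\mu_a=\pm\varepsilon$, and the other means are drawn independently from a law $\pi_\pm$. Suppose that:

- (A) Under each hypothesis, the instance is admissible with probability at least $7/8$.
- (B) The two laws of the other agents' samples are within total variation distance $1/4$.

Let $M_\pm$ be the sub-probability laws of those samples on the event that the instance is admissible. Then $\int\min(dM_+,dM_-)\ge1/2$. Let $P_\pm$ be the laws of the samples of $a$. Under each of $P_\pm\otimes M_\pm$, the event that the estimate has the wrong sign has measure at most $\delta$. The minimum of two products is at least the product of the minima, so (10) gives $2\delta\ge\frac14e^{-2t\varepsilon^2/\sigma^2}$. That is,

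$$
t\ge\frac{\sigma^2}{2\varepsilon^2}\ln\frac1{8\delta}. \tag{12}
$$

To check (B), we may replace each agent's samples by their average. This is a sufficient statistic, and it has variance $s^2=\sigma^2/t$.

**The factor $\ln R$.** We work on $\mathcal T$ again. Let $m=\lfloor\ln R/(2\ln(8e))\rfloor$, and let $\psi_0,\dots,\psi_m$ be the Lagrange polynomials of the points $x_i=2\Delta+i\Delta/m$. On the complex disk $|z|\le\Delta$,

$$
\sum_{i=0}^m\max_{|z|\le\Delta}|\psi_i(z)|\le\sum_{i=0}^m\frac{(4m)^m}{i!\,(m-i)!}=\frac{(8m)^m}{m!}\le(8e)^m\le\sqrt R.
$$

Let $\omega$ be the signed measure with mass $\psi_i(\varepsilon)-\psi_i(-\varepsilon)$ at $x_i$. Then $\int g\,d\omega=g(\varepsilon)-g(-\varepsilon)$ for every polynomial $g$ of degree at most $m$. In particular, its positive and negative parts $\omega^+$ and $\omega^-$ have the same mass $w$. The Schwarz lemma, applied to $\psi_i(z)-\psi_i(-z)$, gives $w\le R^{-1/2}$. Define

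$$
\pi_\pm=\frac{\mathrm{Dirac}(\pm\varepsilon)+\omega^\mp}{1+w}.
$$

These two laws have the same first $m$ moments.

Every mean different from $\mu_a$ lies in $[2\Delta,3\Delta]$, so $\Delta_a\ge\Delta$. A given agent lies outside $\mathcal{CC}_a^d$ with probability at most $dw$. By Markov's inequality, at least half of the agents lie in $\mathcal{CC}_a^d$ with probability at least $1-2dw\ge7/8$. This proves (A).

Let $\nu_i^\pm$ be the $i$-th moment of $\pi_\pm$. The density of $\pi_\pm*\mathcal N(0,s^2)$ relative to $\mathcal N(0,s^2)$ is $\sum_i\nu_i^\pm\,\mathrm{He}_i(x/s)/(s^i\,i!)$, where $\mathrm{He}_i$ are the Hermite polynomials. By orthogonality and the Cauchy–Schwarz inequality, the total variation distance for one agent satisfies

$$
\mathrm{TV}^2\le\frac14\sum_{i>m}\frac{(\nu_i^+-\nu_i^-)^2}{s^{2i}\,i!}\le\sum_{i>m}\frac{\lambda^i}{i!}.
$$

If $\lambda\le e^{-41}m$, the $i$-th term is at most $e^{-40i}$, and so $\mathrm{TV}\le2e^{-20(m+1)}\le2R^{-3}$. Summing over at most $8R^2$ agents proves (B). On $\mathcal T$, therefore, either (12) holds or $t=\Omega(\sigma^2\Delta^{-2}\ln R)$.

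**The factor $\ln r$.** Suppose that $r\ge R^8$, and take the star with center $a$ and $r$ leaves. Let $\pi_\pm$ put mass $p=2R^2/r$ at $\pm\varepsilon$ and the remaining mass at $2\Delta$. The number of leaves in $\mathcal C_a$ is binomial with mean $2R^2$, so Chebyshev's inequality gives (A).

Under either hypothesis, the $\chi^2$-divergence of one leaf's average from $\mathcal N(2\Delta,s^2)$ is

$$
p^2\big(e^{(2\Delta\mp\varepsilon)^2/s^2}-1\big)\le p^2e^\lambda.
$$

For all leaves together, it is at most $\exp(rp^2e^\lambda)-1$. If $\lambda\le\frac14\ln r$, then $rp^2e^\lambda\le4R^4r^{-3/4}\le4R^{-2}$. Both laws are then within total variation distance $1/8$ of the same law, which proves (B). On the star, therefore, either (12) holds or $t=\Omega(\sigma^2\Delta^{-2}\ln r)$.

**Conclusion.** Since $\delta\le1/64$, we have $\ln\frac1{8\delta}\ge\frac12\ln\frac1\delta$. If $r\ge\max\{R^8,1/\delta\}$, then $\ln(rR/\delta)\le3\ln r$, and the star proves the theorem. Otherwise $\ln(rR/\delta)\le9\ln(R/\delta)$, and the theorem follows on $\mathcal T$ from (11) and the bound for the factor $\ln R$. ∎

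## Appendix F - On the Growth of $\mathcal{CC}_a^d$ in $\mathcal G_0(N,r)$

We prove Proposition 7 using the configuration model, in which each agent has $r$ half-edges and all half-edges are paired uniformly at random. Conditioned on being simple, the resulting graph is $\mathcal G_0(N,r)$. For fixed $r$, the probability of being simple tends to $e^{-(r^2-1)/4}>0$ (Bollobás 1980). So the conditioning increases probabilities by at most a factor depending on $r$.

**The exploration.** Keep a first-in first-out queue, which initially holds the half-edges of $a$. In each step, remove the first half-edge and reveal its partner. If the partner is in the queue, remove it too. If the partner belongs to an agent not seen before, reveal that agent's class. If that agent is in $\mathcal C_a$, append its other $r-1$ half-edges. Let $Z_i$ be the length of the queue after step $i$.

Choose $\alpha\in(0,1)$ small enough that

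$$
2\beta:=(r-1)p(1-\alpha)-1-\alpha>0.
$$

In step $i\le\alpha N$, the partner belongs to a new agent with conditional probability at least $1-i/N\ge1-\alpha$. So the increment of $Z$ lies in $[-2,r-2]$ and has conditional mean at least $2\beta$. If the queue empties, continue $Z$ with deterministic increments $2\beta$. The Azuma–Hoeffding inequality gives

$$
\mathbb P(Z_i<\beta i)\le e^{-2\beta^2i/r^2}.
$$

These bounds are summable. Hence there is $i_0=i_0(r,p,\eta)$ such that, even after conditioning on simplicity, with probability at least $1-\eta/2$,

$$
Z_i\ge\beta i\qquad\text{for all } i_0\le i\le\alpha N. \tag{13}
$$

The $i_0$-hop neighborhood of $a$ involves a bounded number of pairings, so it is a tree with probability $1-\mathcal O(1/N)$. On that event, $\mathcal{CC}_a^{i_0}$ is distributed as the branching process of Section 4.4 up to generation $i_0$. Thus, for large $N$, we have $|\mathcal{CC}_a|>i_0$ with probability at least $1-q_{\rm ext}-\eta/2$.

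Assume this event together with (13). The queue can empty only after all of $\mathcal{CC}_a$ has been found, so the exploration performs step $i_0$. By (13) and induction, the queue is then nonempty after every step $i$ with $i_0\le i\le\alpha N$.

**From queue length to distance.** Let $g(i)$ be the largest depth, in the exploration tree, of an agent with a half-edge in the queue after step $i$. For $i_0\le i\le\alpha N$,

$$
\big|\mathcal{CC}_a^{g(i)}\big|\ge Z_i/r\ge\beta i/r.
$$

Each step removes at most two half-edges. So each of the $\lceil Z_i/2\rceil$ steps after step $i$ starts from a half-edge that was already in the queue after step $i$. Consequently $g(i')\le g(i)+1$ whenever $i\le i'\le\min\{i+\lceil\beta i/2\rceil,\alpha N\}$. Since $g(i_0)\le i_0$, it follows that

$$
g(i)\le i_0+1+\frac{\ln i}{\ln(1+\beta/2)}.
$$

Given $n$, take $i=\max\{i_0,\lceil rn/\beta\rceil\}$ and $d=g(i)$. If $C_1=C_1(r,p,\eta)$ is large enough, then $1\le n\le N/C_1$ implies $i\le\alpha N$. We then have $|\mathcal{CC}_a^d|\ge n$ and $d\le C_1\ln(2n)$. ∎
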